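# Uniqueness and Linear Convergence Rates for the Nonlinear SPECT Problem with Daubechies Sparsity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper deals with the nonlinear SPECT problem, in which an activity $f$ and an attenuation $\mu$ are both sought from the attenuated Radon transform. In general the solution is not unique. We prove that every pair with $f\neq0$ and finitely many nonzero coefficients in a Daubechies basis of order at least two is determined by its full data. Uniqueness holds among all compactly supported pairs whose coefficients lie in an $\ell_1$ space with sufficiently fast growing geometric weights. No genericity, sign or non-cancellation condition is needed. If $\mu$ has no zero on the support of $f$, the competing activity may even be any compactly supported integrable function. The same statements hold for the linearized problem. Consequently, with parameter $\alpha=\delta$, the minimizers of the correspondingly weighted $\ell_1$ Tikhonov functional, and all its critical points below a certain level, approximate the true pair with error $O(\delta)$.

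## 1 Introduction – the identification problem

The subject of this paper is the nonlinear operator equation of single photon emission computed tomography (SPECT),

$$R(f,\mu)=y,\qquad R(f,\mu)(x,\theta)=\int_{\mathbb R}f(x+t\theta)\,e^{-\int_t^\infty\mu(x+\tau\theta)\,d\tau}\,dt,\quad \theta\in S^1,\ x\perp\theta. \tag{1.1}$$

The activity $f$ and the attenuation $\mu$ are unknown real functions with compact support in the plane. The measured data satisfy $\|y^\delta-y\|\le\delta$ in $L_2$. Ramlau and Teschke [15] proposed to write $(f,\mu)=F^*\boldsymbol g$ as a wavelet expansion with coefficients $\boldsymbol g$ and to minimize

$$J_\alpha(\boldsymbol g)=\|y^\delta-R(F^*\boldsymbol g)\|^2+2\alpha\Psi(\boldsymbol g),\qquad \Psi(\boldsymbol g)=\sum_\lambda\omega_\lambda|g_\lambda|. \tag{1.2}$$

For a general class of operators they construct a descent iteration leading to critical points, and they show that global minimizers approach a solution of minimal penalty. They test the method on (1.1) with Daubechies wavelets of order two. Their theory does not say whether the solution obtained is the pair that produced the data. This is a real question, since every smooth radial pair has the same data as a source without attenuation [18].

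If $\mu$ is known, $f$ is given by Novikov's formula [13]. The joint recovery is called the identification problem, and its Tikhonov regularization was analyzed by Dicken [4]. Natterer [12] studied point sources, Solmon [17] constant attenuation, and Bukhgeim [2] multiples of the indicator function of a star-shaped set. Stefanov [18] proved local uniqueness near generic smooth pairs, for perturbations supported in a non-trapping set. Holman and Richardson [8, 9] obtained global uniqueness for piecewise constant attenuation and piecewise regular activity under geometric or non-cancellation conditions; see [7] for a recent continuation. None of these results applies to Daubechies expansions. There $f$ and $\mu$ have singularities of equal strength which fill open sets and may cancel in the data.

Throughout, $\varphi$ is a real scaling function with orthonormal integer translates, $\int\varphi=1$, support in $[0,N]$, and

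$$\varphi(x)=\sum_{k=0}^Nc_k\varphi(2x-k),\quad c_0c_N\ne0,\qquad |\hat\varphi(t)|\le C(1+|t|)^{-s_0}\ \text{ for some } s_0>1. \tag{1.3}$$

This holds for all Daubechies wavelets of order at least two [3, Section 7.1], but not for the Haar wavelet. Let $\{\psi_\lambda\}$ be the usual orthonormal tensor basis of $L_2(\mathbb R^2)$, with levels $|\lambda|\ge0$ and the scaling functions included at level $0$. A function is *sparse* if only finitely many of its coefficients are nonzero. We put

$$X_\sigma=\Big\{v\in L_2\text{ with compact support}:\ \sum_\lambda2^{\sigma|\lambda|}|\langle v,\psi_\lambda\rangle|<\infty\Big\},\qquad\sigma=6N+3. \tag{1.4}$$

The exponent has not been optimized.

Our main result is the following. Let $f\neq0$ and $\mu$ be sparse, let $a\in X_\sigma$, and let $h\in L_1$ have compact support. Assume that one of these two conditions holds:

**(a)** $h\in X_\sigma$;

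**(b)** $\mu$ has no zero on $\operatorname{supp}f$.

Then $R(f+h,\mu+a)=R(f,\mu)$ implies $h=a=0$, and so does $R'(f,\mu)(h,a)=0$. By (a), $R$ is injective on the dense set of all sparse pairs with $f\ne0$. Condition (b) says that the tracer lies inside the attenuating body, and in that case only the competing attenuation is constrained.

From this we derive the rate $O(\delta)$ for (1.2), without source or nonlinearity conditions. The rate holds for arbitrary positive weights if finitely many levels are used, as in any implementation. It holds for all levels if $\omega_\lambda\ge c2^{\sigma|\lambda|}$, and under (b) the activity may be left unweighted. An unweighted penalty on infinitely many attenuation coefficients is not covered, and the constants depend on the true pair.

The proof attaches to a wavelet expansion $v$ a high-frequency limit $\dot v$, which we call its profile. Because of the refinement equation, the same profile is seen from a dense set of directions. Taking profiles obeys the rules of differentiation, so equality of the data gives a linear relation between the profiles for every such direction. Taking profiles a second time, in the coefficients of these relations, isolates $\dot a$.

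The first relation is a nonlinear counterpart of the symbol computation in [18], and the product rule is an elementary instance of Bony's paralinearization [1]. Holman and Richardson [9] also use a second-order term, namely to find the jump of $\mu$ across an isolated interface.

The material is arranged as follows. Section 2 collects facts on $\varphi$, and Section 3 develops the calculus of profiles. The uniqueness theorem is proved in Section 4 and the regularization result in Section 5.

## 2 On the local structure of the scaling function

We need to know that $\varphi$ is rough on every subinterval near the ends of its support, and that $\hat\varphi$ has not too many zeros. The first lemma is a variant of the local linear independence of translates, see [11].

**Lemma 1** *Let $v$ be a linear combination of integer translates of $\varphi$. If $v$ vanishes on a subinterval of $[0,1]$, it vanishes on $[0,1]$. If $v$ agrees with an entire function on a subinterval, it does so on $[0,1]$.*

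*Proof.* Orthonormality gives $\sum_kc_kc_{k+2n}=2\delta_{n0}$. Hence $N=2K+1$ is odd, and the polynomials $e(z)=\sum c_{2n}z^n$ and $o(z)=\sum c_{2n+1}z^n$ satisfy $e(z)e(1/z)+o(z)o(1/z)=2$. As $e(0)\neq0$, the polynomials $e$ and $zo$ are coprime. Moreover $\deg o=K$.

On $[0,1]$ write $v=\sum_{n=0}^{N-1}v_n\varphi(\cdot+n)$. For $i=0,1$, a coefficient vector of $v((\cdot+i)/2)$ is obtained by applying the matrix $\mathsf M_i=(c_{2n+i-m})_{m,n=0}^{N-1}$. Read as polynomials, the rows of $\mathsf M_0$ are $z^ke$ $(0\le k\le K)$ and $z^ko$ $(1\le k\le K)$. Those of $\mathsf M_1$ are $z^ke$ $(0\le k<K)$ and $z^ko$ $(0\le k\le K)$. A linear dependence would make $zo$, respectively $o$, divide a nonzero polynomial of smaller degree. So both matrices are invertible.

The vectors for which $v$ has the property in question on $[0,1]$ form a subspace $Y$ with $\mathsf M_iY\subset Y$. Thus $\mathsf M_i^{-1}Y=Y$. If the property holds on a dyadic subinterval, a product of these matrices maps $(v_n)$ into $Y$, and so $(v_n)\in Y$. □

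**Lemma 2** *On no subinterval of $[0,1]$ or of $[N-1,N]$ does $\varphi$ agree with an entire function.*

*Proof.* Suppose it does. By reflection and Lemma 1 we may assume that $\varphi$ agrees with an entire function on $[0,1]$. There $\varphi(x/2)=c_0\varphi(x)$, so this function is a monomial. The recursion

$$c_0\varphi(x)=\varphi(x/2)-\sum_{k\ge1}c_k\varphi(x-k)$$

shows that the monomial is nonzero and that $\varphi$ is a polynomial on each $[n,n+1]$. By the same argument at the right end, $\varphi$ is a nonzero monomial in $N-x$ on $[N-1,N]$. Then $\langle\varphi,\varphi(\cdot+N-1)\rangle\ne0$. This is impossible, since $\varphi$ is continuous and therefore $N>1$. □

Next, we factorize the symbol,

$$\tfrac12\sum_kc_ke^{-\mathrm ikt}=\Big(\frac{1+e^{-\mathrm it}}2\Big)^Mq(t),\qquad q(\pi)\neq0,\quad 1\le M\le N,$$

and put $Q_j(t)=\prod_{l=1}^jq(2^{-l}t)$ and $Q=Q_\infty$. Then

$$\hat\varphi(t)=(1-e^{-\mathrm it})^MH(t),\qquad H(t)=(\mathrm it)^{-M}Q(t). \tag{2.1}$$

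**Lemma 3** *Every coset of $2\pi\mathbb Z$ in $\mathbb R$ contains a two-sided arithmetic progression on which $Q$ has no zero.*

*Proof.* Since $\sum_k|\hat\varphi(t+2\pi k)|^2=1$, each coset contains some $t_0\ne0$ with $Q(t_0)\ne0$. For the coset $2\pi\mathbb Z$ this follows from $Q(2t)=q(t)Q(t)$ with $t\in\pi+2\pi\mathbb Z$.

Suppose that for every $r\ge1$ the progression $t_0+2^{r+1}\pi\mathbb Z$ contains a zero $t_r$ of $Q$. Then $q(2^{-l_r}t_r)=0$ for some $l_r\geq1$, and $l_r>r$ because $Q(t_0)\ne0$. Modulo $2\pi$ there are finitely many zeros of $q$. So one of them, say $2\pi\zeta$, satisfies

$$t_0/2\pi-2^{l_r}\zeta\in2^r\mathbb Z\quad\text{for infinitely many } r.$$

Two such relations with different $l_r$ show that $\zeta$ and $t_0/2\pi$ are rational. Clearing denominators gives a nonzero integer divisible by all powers of two, a contradiction. □

## 3 On the high-frequency profile of a function

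In this section we select frequencies at which $\hat\varphi$ is as large as possible, and we study products and ray integrals near these frequencies. We write $\langle\xi\rangle=1+|\xi|$.

Let $A_j=\max|Q_j|$. Then $1\le A_{j+l}\le A_jA_l$, so there is $s_*\le M$ with

$$2^{-jM}A_j=2^{-j(s_*+o(1))}.$$

Also $A_{j+1}\ge2^{-1/2}A_j$, because $Q_j$ has period $2^{j+1}\pi$ and $|q(t)|^2+|q(t+\pi)|^2\ge1$. By (2.1), for $0\le l\le j$,

$$\widehat{\varphi(2^l\cdot)}(t)=2^{-jM}H(2^{-j}t)\,\Pi_{l,j}(t),\qquad\Pi_{l,j}(t)=2^{l(M-1)}(1-e^{-\mathrm i2^{-l}t})^MQ_{j-l}(2^{-l}t). \tag{3.1}$$

The function $\Pi_{l,j}$ has period $2^{j+1}\pi$ and is the Fourier transform of a measure on $[0,2^{-l}N]$. It satisfies

$$2^{-l}|\Pi_{0,j}|\le|\Pi_{l,j}|\le2^M2^{l(M-1/2)}A_j, \tag{3.2}$$

where the first inequality expresses $|\hat\varphi(t)|\le|\hat\varphi(2^{-l}t)|$. In particular, $|\hat\varphi(t)|\le C_s\langle t\rangle^{-s}$ for all $s<s_*$.

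Choose $t_j\in[0,2^{j+1}\pi]$ with $|Q_j(t_j)|=A_j$. By Bernstein's inequality and a diagonal argument, there is a subsequence of the $j$ along which, for every $l$,

$$2^{-j}t_j\to t_*,\qquad e^{-\mathrm i2^{-l}t_j}\to z_l,\qquad A_j^{-1}\Pi_{l,j}(t_j+\cdot)\to\hat\nu_l\ \text{ locally uniformly}. \tag{3.3}$$

From now on $j$ runs through this subsequence and is large. The distribution $\nu_l$ is supported in $[0,2^{-l}N]$. The functions $A_j^{-1}Q_j(t_j+\cdot)$ are equicontinuous and have modulus one at the origin, so $\hat\nu_0(\eta_0)\ne0$ for some $\eta_0$. By (3.2),

$$|\hat\nu_l(\eta_0)|\ge c\,2^{-l}. \tag{3.4}$$

For nonzero $t',t''\in t_*+2\pi\mathbb Z$ with $Q(t')Q(t'')\neq0$ we define a *probe* by

$$\xi^j=\big(t_j+2^j(t'-t_*),\ t_j+2^j(t''-t_*)\big),\qquad\kappa_j=(2^{-jM}A_j)^2H(t')H(t'').$$

Let $\Theta$ be the set of unit vectors orthogonal to some such $(t',t'')$. It is countable and symmetric, contains no axis direction, and is dense in $S^1$ by Lemma 3. For each pair $\pm\theta\in\Theta$ we fix one probe. Evaluating (3.1) with $l=0$ at $\xi^j_1+\eta_0$ and comparing with (1.3) shows that $s_*>1$.

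Fix $0<\gamma<1/2$ so small that $s=s_*-\gamma/4$ satisfies $s-2\gamma>1$. With $p(\xi)=\langle\xi_1\rangle\langle\xi_2\rangle$ we introduce the weights

$$w_0=p^s,\qquad w_1=p^{s-2\gamma}\langle\xi\rangle^{4\gamma}\ge w_0.$$

Let $\mathcal F_t$ be the space with norm $\sup p^t|\hat v|$. We have the elementary estimate

$$\int_{\mathbb R}\langle x\rangle^{-r}\langle x'-x\rangle^{-t}dx\le C\langle x'\rangle^{-t},\qquad r>1,\quad0\le t\le r. \tag{3.5}$$

It gives $\mathcal F_r\cdot\mathcal F_t\subset\mathcal F_t$ for such $r$ and $t$.

**Lemma 4** *For $i=0,1$, with $\zeta=\xi-\eta$,*

$$\int_{\mathbb R^2}\frac{\min(\langle\eta\rangle,\langle\zeta\rangle)^{2\gamma}}{w_1(\eta)\,w_i(\zeta)}\,d\eta\le\frac C{w_i(\xi)}. \tag{3.6}$$

*Proof.* For $i=1$ the integrand is at most $C\langle\xi\rangle^{-4\gamma}(p(\eta)p(\zeta))^{2\gamma-s}$, and (3.5) applies.

Let $i=0$. Where $|\eta_1|\ge|\xi_1|/2$ and $|\eta_2|\ge|\xi_2|/2$, the integrand is at most $Cw_0(\xi)^{-1}p(\zeta)^{2\gamma-s}$. Elsewhere we may assume by symmetry that $|\zeta_2|\ge|\xi_2|/2$. There the integrand is at most

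$$\langle\eta\rangle^{-2\gamma}p(\eta)^{2\gamma-s}p(\zeta)^{-s}\le C\langle\eta_1\rangle^{-s}\langle\zeta_1\rangle^{-s}\langle\eta_2\rangle^{2\gamma-s}\langle\xi_2\rangle^{-s}.$$

Both bounds have integral at most $C/w_0(\xi)$. □

Now fix a probe, with directions $\pm\theta$. Put $m_j=(|\kappa_j|w_0(\xi^j))^{-1}=2^{j(\gamma/2+o(1))}$ and $r_j=2^{2j/3}$, so that $1\le m_j\le r_j^\gamma$. Define

$$k_j(\xi)=\max\big(1,\ m_j\langle\xi-\xi^j\rangle^{-\gamma}\big),\qquad\|v\|_{i,j}=\sup w_ik_j|\hat v|.$$

Then $k_j(\xi)=1$ for $|\xi-\xi^j|\ge r_j$, and

$$k_j(\eta+\zeta)\le k_j(\eta)\langle\zeta\rangle^\gamma. \tag{3.7}$$

Let $\mathcal B_i$ be the Banach space of sequences $(v_j)$ with $\sup_j\|v_j\|_{i,j}<\infty$ for which the limits

$$\hat v(\eta)=\lim_j\hat v_j(\eta),\qquad\hat{\dot v}(\eta)=\lim_j\kappa_j^{-1}\hat v_j(\xi^j+\eta)$$

exist for every $\eta$. We call $v$ the limit and $\dot v$ the *profile* of the sequence. We have $|\hat{\dot v}(\eta)|\le C\langle\eta\rangle^\gamma\sup_j\|v_j\|_{0,j}$. A single function is regarded as a constant sequence. Test functions belong to $\mathcal B_1$ and have profile zero. We adjoin the constants to $\mathcal B_1$, also with profile zero. Replacing $\xi^j$ by $\xi^j+\eta$ leaves the spaces unchanged and multiplies all profiles by $e^{-\mathrm i\eta\cdot x}$.

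Limits belong to the Banach algebra $\mathcal A$ with norm $\int\langle\eta\rangle^\gamma|\hat v|\,d\eta$, and profiles belong to its dual. So a profile can be multiplied by any $K\in\mathbb C+\mathcal A$. By Wiener's lemma for Beurling algebras [16], $\chi/K\in\mathcal A$ for every test function $\chi$ supported in $\{K\neq0\}$. Hence

$$K\dot v=0\text{ near }x\ \text{ and }\ K(x)\neq0\quad\Longrightarrow\quad\dot v=0\text{ near }x. \tag{3.8}$$

Finally, let $\Omega$ be an open disc, and let $\chi_0\in C_c^\infty(\mathbb R)$ be real and equal to one on $[0,\operatorname{diam}\Omega]$. For $\vartheta\in S^1$ put

$$D_\vartheta v(x)=\int_0^\infty v(x+t\vartheta)\chi_0(t)\,dt.$$

If $v$ is supported in $\Omega$ and $x\in\Omega$, this is the integral over the whole ray. The transpose of $D_\vartheta$ is $D_{-\vartheta}$. Its Fourier multiplier is $d(\vartheta\cdot\xi)$, where $d$ is Lipschitz and $|d(t)|\le C\langle t\rangle^{-1}$.

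**Proposition 5** *Uniformly in $j$, and in $\vartheta$ bounded away from the axis directions,*

$$\|uv\|_{i,j}\le C\|u\|_{1,j}\|v\|_{i,j},\qquad\|D_\vartheta v\|_{1,j}\le C\|v\|_{0,j}. \tag{3.9}$$

*Moreover, let $(u_j)\in\mathcal B_1$ and $(v_j)\in\mathcal B_i$.*

1. *$(u_jv_j)\in\mathcal B_i$ has profile $u\dot v+v\dot u$, and $(e^{u_j})\in1+\mathcal B_1$ has profile $e^u\dot u$.*
2. *If $\theta_j\perp\xi^j$ and $\theta_j\to\pm\theta$, then $(D_{\theta_j}v_j)\in\mathcal B_1$ has profile $D_{\pm\theta}\dot v$.*
3. *If $\vartheta\in\Theta\setminus\{\pm\theta\}$, then $(D_\vartheta v_j)\in\mathcal B_1$ has profile zero.*

*Proof.* By (3.7), $k_j(\eta+\zeta)\le k_j(\eta)k_j(\zeta)\min(\langle\eta\rangle,\langle\zeta\rangle)^\gamma$. So the first estimate follows from Lemma 4. The second follows from $\langle\xi\rangle^2/p(\xi)\le C\langle\vartheta\cdot\xi\rangle$.

Write $\kappa_j^{-1}\widehat{u_jv_j}(\xi^j+\eta')$ as a convolution integral over $\eta+\zeta=\xi^j+\eta'$. By Lemma 4, the region where $|\eta|$ and $|\zeta|$ both exceed $L$ contributes at most $C\langle\eta'\rangle^\gamma L^{-\gamma}$. On the regions $|\eta|\le L$ and $|\zeta|\le L$ we pass to the limit by dominated convergence. Letting $L\to\infty$ gives the product rule. The limit of $(u_jv_j)$ is $uv$, again by dominated convergence. Summing the power series gives the rule for the exponential.

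The last two assertions hold because $d(\theta_j\cdot(\xi^j+\eta))\to d(\pm\theta\cdot\eta)$ and $d(\vartheta\cdot(\xi^j+\eta))\to0$. □

For a general function the profile depends on the probe. For wavelet expansions it does not.

**Proposition 6** *Every $v\in X_\sigma$ lies in $\mathcal F_t$ for all $t<s_*$, and in $\mathcal B_0$ for every probe. Its profile is the same for all probes. There is a nonzero polynomial $P$ of one variable such that*

$$\operatorname{supp}P(\partial_1)P(\partial_2)v\ \subset\ \operatorname{supp}\dot v\ \subset\ \operatorname{supp}v\qquad\text{for all } v\in X_\sigma. \tag{3.10}$$

*Proof.* Let $\Phi_{l,k}(x)=\varphi(2^lx_1-k_1)\varphi(2^lx_2-k_2)$. For $0\le t<s_*$ its $\mathcal F_t$ norm is at most $C2^{(2M-2)l}$. For $|\xi-\xi^j|\le r_j$ we have

$$|\hat\Phi_{l,k}(\xi)|\le C2^{(2M-1)l}|\kappa_j|.$$

This follows from (3.1) and (3.2) if $l\le j$, and from $|\hat\varphi|\le1\le A_j$ if $l>j$. By (3.3) and periodicity, the profile of $\Phi_{l,k}$ is

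$$\nu_{l,k_1}\otimes\nu_{l,k_2},\qquad\nu_{l,n}=z_l^n\,\nu_l(\cdot-2^{-l}n),$$

for every probe. Thus $\|\psi_\lambda\|_{\mathcal B_0}\le C2^{2M|\lambda|}$, and summation gives the first two assertions. The second inclusion in (3.10) is the product rule applied to $\chi v=0$, where $\chi$ is a test function supported off $\operatorname{supp}v$.

For the first inclusion, take $\rho\in C_c^\infty(-1,N+1)$ equal to one near $[0,N]$. Put $\rho_l(x)=e^{-\mathrm i\eta_0x}\rho(2^lx)$ and $e_{l,n}=\langle\nu_{l,n},\rho_l\rangle$, with the bilinear pairing. Then $e_{l,n}=0$ for $|n|>N$, and $|e_{l,0}|\ge c2^{-l}$ by (3.4).

Let $v^l=\sum_kv^l_k\Phi_{l,k}$ be the part of the expansion of $v$ with levels below $l$. Then $v^l\to v$ uniformly, and $\|v-v^l\|_{\mathcal B_0}\le C2^{(2M-\sigma)l}$. We test the profile of $v^l$ with the translate of $\rho_l\otimes\rho_l$ by $2^{-l}k$, whose norm in $\mathcal A$ is $O(2^{\gamma l})$. If $2^{-l}k$ stays in a compact set disjoint from $\operatorname{supp}\dot v$, we obtain

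$$\Big|\sum_ne_{l,n_1}e_{l,n_2}v^l_{k+n}\Big|\le C2^{(\gamma+2M-\sigma)l}.$$

Let $S_l$ be the shift $u\mapsto u(\cdot+2^{-l})$, and let $L_l=\sum_ne_{l,n}S_l^{n+N}$. Then $(L_l\otimes L_l)v^l$ obeys the same bound, locally uniformly off $\operatorname{supp}\dot v$.

Write $L_l=P_l(2^l(S_l-I))$ with a polynomial $P_l$ of degree at most $2N$. The largest modulus $\|P_l\|$ of its coefficients is at least $c2^{-(2N+1)l}$. Along a subsequence, $P_l/\|P_l\|\to P\neq0$, and then

$$\|P_l\|^{-2}(L_l\otimes L_l)v^l\to P(\partial_1)P(\partial_2)v$$

in the sense of distributions. Since $\gamma+2M+4N+2<\sigma$, the limit vanishes off $\operatorname{supp}\dot v$. □

**Corollary 7**

1. *If $0\ne a\in X_\sigma$, then $\operatorname{supp}\dot a$ has at least three points.*
2. *Let $f=\sum_kf_k\Phi_{J,k}\neq0$ be a finite sum, and let $y_1\in\mathbb R^2$. There is an open dyadic square $Z\subset\operatorname{supp}\dot f$ of side $2^{-J}$, with a corner $x_*\ne y_1$, such that $f(x)=0$ whenever $|x-y_1|\ge|x_*-y_1|$.*

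*Proof.* By the theorem of supports [10, Theorem 4.3.3], a nonzero differential operator with constant coefficients preserves the convex hull of a compact support. Since $a$ is continuous, this hull is not contained in a line. So the first claim follows from (3.10).

For the second, let $x_*$ be a point farthest from $y_1$ in the union of the squares $2^{-J}(k+[0,N]^2)$ with $f_k\ne0$. It is a corner of one of them. Let $Z$ be the dyadic square of side $2^{-J}$ in that corner. Any other square of the union containing $Z$ would reach farther from $y_1$. Thus, on $Z$, $f$ is a single tensor product of end pieces of $\varphi$. If $\dot f$ vanished on an open part of $Z$, then by (3.10) one of these pieces would locally solve a nontrivial differential equation with constant coefficients. This contradicts Lemma 2. □

## 4 Uniqueness properties of the SPECT operator

Throughout this section, $f\ne0$ and $\mu$ are sparse, $a\in X_\sigma$, $h\in L_1$, and all four functions have compact support in $\Omega$. A parameter $\varepsilon\in\{0,1\}$ allows us to treat the nonlinear and the linearized problem together. Put $\tilde f=f+\varepsilon h$ and $\tilde\mu=\mu+\varepsilon a$, and

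$$E_\theta=e^{-D_\theta\mu},\qquad G_\theta=D_{-\theta}(E_\theta f).$$

Define $\tilde E_\theta,\tilde G_\theta$ in the same way from $\tilde f,\tilde\mu$. Further, let

$$E^\sharp_\theta=\frac{\tilde E_\theta-E_\theta}\varepsilon,\qquad G_\theta^\sharp=\frac{\tilde G_\theta-G_\theta}\varepsilon=D_{-\theta}(E^\sharp_\theta f+\tilde E_\theta h).$$

For $\varepsilon=0$, these quotients and the identities involving them are understood as limits $\varepsilon\to0$. Inside $\Omega$,

$$\theta\cdot\nabla E_\theta=\mu E_\theta,\qquad\theta\cdot\nabla G_\theta=fE_\theta. \tag{4.1}$$

We assume $R(f+h,\mu+a)=R(f,\mu)$ if $\varepsilon=1$, and $R'(f,\mu)(h,a)=0$ if $\varepsilon=0$. In both cases the Fourier slice theorem gives

$$(E^\sharp_\vartheta f+\tilde E_\vartheta h)^\wedge(\xi)=0\qquad\text{for all }\vartheta\in S^1,\ \xi\perp\vartheta. \tag{4.2}$$

We first show that this forces $h$ to have profiles.

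**Lemma 8** *We have $h\in\mathcal F_s$. After passing to a further subsequence of the $j$, we have $h\in\mathcal B_0$ for every probe.*

*Proof.* Let $\tau=\gamma/8$. Since $f,\mu,a\in\mathcal F_{s+\tau}$, the functions $\tilde E_\vartheta^{\pm1}$ and $E_\vartheta^\sharp f$ are bounded in $\mathbb C+\mathcal F_{s+\tau}$, uniformly in $\vartheta\in S^1$. The estimate $|d(\vartheta\cdot\xi)-d(\vartheta'\cdot\xi)|\le C|\vartheta-\vartheta'|^\tau p(\xi)^\tau$ shows that $\vartheta\mapsto\tilde E_\vartheta$ is $\tau$-Hölder continuous with values in $\mathbb C+\mathcal F_s$.

Given $\xi$ and $\zeta=\xi-\eta$, let $\vartheta=\xi^\perp/|\xi|$ and $\vartheta'=\zeta^\perp/|\zeta|$. Then $|\vartheta-\vartheta'|\le2|\eta|/|\xi|$. We compute $\hat h(\xi)$ as a convolution from

$$h=\tilde E_\vartheta^{-1}\cdot\tilde E_\vartheta h,\qquad(\tilde E_\vartheta h)^\wedge(\zeta)=-(E^\sharp_{\vartheta'}f)^\wedge(\zeta)+\big((\tilde E_\vartheta-\tilde E_{\vartheta'})h\big)^\wedge(\zeta), \tag{4.3}$$

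where the second identity is (4.2). If $h\in\mathcal F_t$ with $0\le t\le s$, then (3.5) yields

$$|\hat h(\xi)|\le Cp(\xi)^{-s}+C|\xi|^{-\tau}p(\xi)^{-t},\qquad|\xi|\ge1.$$

So $h\in\mathcal F_{\min(s,t+\tau/2)}$. Starting from $t=0$, we reach $h\in\mathcal F_s$ in finitely many steps. In particular, each $\|h\|_{0,j}$ is finite.

To bound these norms uniformly we use the estimate

$$(w_0k_j|\widehat{uv}|)(\xi)\le C\|u\|_{\mathcal A}\sup_{|\zeta-\xi|\le r_j}(w_0k_j|\hat v|)(\zeta)+C\|u\|_{1,j}\|v\|_{\mathcal F_s}. \tag{4.4}$$

If $|\xi-\xi^j|\ge r_j$, the last term alone suffices. Otherwise we split the convolution integral according to the frequency $\eta$ of $u$. For $|\eta|\le r_j$ we have $w_0(\zeta)\asymp w_0(\xi)$, and (3.7) gives the first term. For $|\eta|>r_j$ we have $k_j(\xi)\le m_j\le\langle\eta\rangle^\gamma$. Together with (3.7) this gives $k_j(\xi)\le k_j(\eta)\min(\langle\eta\rangle,\langle\zeta\rangle)^\gamma$, and Lemma 4 gives the second term.

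For $|\xi-\xi^j|\le r_j$ we apply (4.4) first to $\tilde E_\vartheta^{-1}\cdot\tilde E_\vartheta h$ and then to $(\tilde E_\vartheta-\tilde E_{\vartheta'})h$. The directions involved stay away from the axes, so (3.9) bounds the remaining terms of (4.3). Also $|\vartheta-\vartheta'|\le C2^{-j/3}$, so $\|\tilde E_\vartheta-\tilde E_{\vartheta'}\|_{\mathcal A}\to0$. It follows that

$$\|h\|_{0,j}\le C+o(1)\|h\|_{0,j},$$

and the norms are bounded. By (3.9) the same holds for $x_1h$ and $x_2h$. So the functions $\kappa_j^{-1}\hat h(\xi^j+\cdot)$ are locally bounded and equicontinuous. A diagonal argument over the countably many probes completes the proof. □

The profile $\dot h$ may depend on the probe, but it is the same for $\theta$ and $-\theta$.

We now turn identities such as (4.2) into relations between profiles. Fix $\theta\in\Theta$ and write $\boldsymbol u=(f,\mu,h,a)$. Consider a compactly supported expression $\mathcal E_\vartheta(\boldsymbol u)$ built from the components of $\boldsymbol u$ and from fixed coefficients in $\mathbb C+\mathcal B_1$ with profile zero. The permitted operations are linear combinations, $D_{\pm\vartheta}$, and the products and exponentials covered by Proposition 5.

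The first variation of such an expression, with the coefficients held fixed, is composed of multiplications and of the operators $D_{\pm\vartheta}$. Transposing these, we obtain kernels $K_i\in\mathbb C+\mathcal A$ with

$$\int\mathcal E_\theta'(\boldsymbol u)\,\delta\boldsymbol u\,dx=\sum_{i=1}^4\int K_i\,\delta u_i\,dx .$$

**Lemma 9** *Suppose that for every $\vartheta\in S^1$ the Fourier transform of $\mathcal E_\vartheta(\boldsymbol u)$ vanishes on the line orthogonal to $\vartheta$. Then $\sum_iK_i\dot u_i=0$.*

*Proof.* Fix $\eta$ and use the shifted probe $\xi^j+\eta$, with directions $\theta_j\perp\xi^j+\eta$ tending to $\theta$. By Proposition 5, the sequence $\mathcal E_{\theta_j}(\boldsymbol u)$ has the profile $\mathcal E'_\theta(\boldsymbol u)(e^{-\mathrm i\eta\cdot x}\dot{\boldsymbol u})$. By hypothesis, the Fourier transform of this profile vanishes at the origin.

On the Fourier side, the transpositions defining the $K_i$ are rearrangements of absolutely convergent integrals. So this value equals $(\sum_iK_i\dot u_i)^\wedge(\eta)$. Since $\eta$ was arbitrary, the assertion follows. □

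The first variation of $\int E_\theta f\,dx$ is $\int(E_\theta\,\delta f-G_\theta\,\delta\mu)\,dx$. Lemma 9 applied to (4.2) therefore gives

$$E^\sharp_\theta\dot f-G^\sharp_\theta\dot\mu+\tilde E_\theta\dot h-\tilde G_\theta\dot a=0,\qquad\theta\in\Theta. \tag{4.5}$$

We write this as

$$U_\theta\cdot\dot{\boldsymbol v}=-\dot h,\qquad U_\theta=\tilde E_\theta^{-1}(E_\theta^\sharp,-G^\sharp_\theta,-\tilde G_\theta),\qquad\dot{\boldsymbol v}=(\dot f,\dot\mu,\dot a).$$

By Proposition 6, $\dot{\boldsymbol v}$ does not depend on $\theta$.

Let $\mathcal R$ be the algebra of real functions which, for all but finitely many probes, lie in $\mathbb C+\mathcal B_1$ and have profile zero. It contains the real test functions. By Proposition 5, for every fixed $\vartheta\in\Theta$ it is invariant under $D_\vartheta$ and contains $E_\vartheta$, $G_\vartheta$, $\tilde E_\vartheta^{-1}$ and the components of $U_\vartheta$.

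We call $V\in\mathcal R^3$ a *relation* if $V\cdot\dot{\boldsymbol v}=0$. By (4.5), $U_\vartheta-U_{-\vartheta}$ is a relation for every $\vartheta\in\Theta$. Under (a), $\dot h$ is independent of the probe, and $U_\vartheta-U_{\vartheta'}$ is a relation for all $\vartheta,\vartheta'\in\Theta$. The next lemma replaces the distribution $\dot{\boldsymbol v}$ by a continuous vector field.

**Lemma 10** *For every nonempty open subset of $\operatorname{supp}\dot f$ there are a disc $W$ in it and $b\in\mathcal R^3$ such that $b_1$ has no zero on $W$, and $b\cdot V=0$ on $W$ for every relation $V$.*

*Proof.* Let $\mathcal N(x)\subset\mathbb R^3$ be the space of values at $x$ of all relations. In the given open set, choose a point where $\dim\mathcal N(x)$ is maximal. Take relations whose values form a basis of $\mathcal N(x)$ at that point, and hence on a disc $W$ around it. Let $\mathsf V$ be the matrix with these columns, and put

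$$\Delta=\det(\mathsf V^T\mathsf V),\qquad\mathsf P=\Delta I-\mathsf V\operatorname{adj}(\mathsf V^T\mathsf V)\mathsf V^T.$$

If the dimension is zero, put $\Delta=1$ and $\mathsf P=I$. On $W$, $\mathsf P/\Delta$ is the orthogonal projection onto $\mathcal N(x)^\perp$.

The first row $b$ of $\mathsf P$ satisfies $b\cdot\dot{\boldsymbol v}=\Delta\dot f$. By (3.8), this distribution does not vanish on $W$. So $b\neq0$ somewhere in $W$, and there $b_1=|b|^2/\Delta>0$. It remains to shrink $W$. □

We can now take profiles a second time.

**Proposition 11** *Assume (a) or (b). Let $y_1,y_2,y_3$ be distinct points of $\operatorname{supp}\dot a$, and put $\theta_i(x)=(y_i-x)/|y_i-x|$. Then every nonempty open subset of $\operatorname{supp}\dot f$ contains a disc $W$ on which $f=\beta\mu$ with a constant $\beta$. Under (a), moreover,*

$$\beta=G_{\theta_1(x)}(x)/E_{\theta_1(x)}(x)\qquad\text{for }x\in W. \tag{4.6}$$

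*Proof.* Take $W$ and $b$ from Lemma 10. We shrink $W$ so that it misses the lines through pairs of the $y_i$, and so that $b_3$ vanishes either everywhere or nowhere on $W$. Put

$$\Gamma_\theta=b_1E_\theta-b_2G_\theta.$$

*Step 1: the second relation.* Fix $\vartheta_0\in\Theta$ and a real $\chi\in C_c^\infty(W)$. Under (a), let $\mathcal E_\vartheta=\chi\,b\cdot(U_\vartheta-U_{\vartheta_0})$ and $\iota=0$. Otherwise let $\mathcal E_\vartheta=\chi\,b\cdot(U_\vartheta-U_{-\vartheta})$ and $\iota=1$. The function $\mathcal E_\vartheta$ vanishes identically for $\vartheta\in\Theta$, and by continuity for all $\vartheta\in S^1$. We regard $\chi$, $b$ and $U_{\vartheta_0}$ as fixed coefficients. Then Lemma 9 applies for all $\theta\in\Theta$ outside a finite set independent of $\chi$.

We compute the kernels on the set

$$\Omega_\chi=\{z\in\Omega:\ z\cdot\theta>x\cdot\theta\text{ for all }x\in\operatorname{supp}\chi\}.$$

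Let $\delta\boldsymbol u$ be supported in $\Omega_\chi$, let $x\in\operatorname{supp}\chi$, and let $\int$ denote integration over the line $x+\mathbb R\theta$.

For the direction $\theta$, the variation lies ahead of $x$. It multiplies $E_\theta(x)$ and $G_\theta(x)$ by $e^{-\int\delta\mu}$. It multiplies $\tilde E_\theta(x)$ and $\tilde G_\theta(x)$ by $e^{-\int(\delta\mu+\varepsilon\delta a)}$. To first order, therefore,

$$b\cdot\delta U_\theta(x)=-\frac{\Gamma_\theta(x)}{\tilde E_\theta(x)}\int\delta a .$$

For the direction $-\theta$, the variation lies behind $x$. It does not change $E^\sharp_{-\theta}(x)$ or $\tilde E_{-\theta}(x)$, while

$$\delta G^\sharp_{-\theta}(x)=\int\big(E^\sharp_{-\theta}\delta f-G^\sharp_{-\theta}\delta\mu+\tilde E_{-\theta}\delta h-\tilde G_{-\theta}\delta a\big),$$

$$\delta\tilde G_{-\theta}(x)=\int\big(E_{-\theta}\delta f-G_{-\theta}\delta\mu\big)+\varepsilon\,\delta G^\sharp_{-\theta}(x).$$

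By (4.5) for $-\theta$, the terms coming from $\delta G^\sharp_{-\theta}$ contribute nothing to $\sum K_i\dot u_i$. So Lemma 9 yields

$$D_{-\theta}\Big[\frac{\chi\Gamma_\theta}{\tilde E_\theta}\Big]\,\dot a=\iota\,D_{-\theta}\Big[\frac{\chi b_3}{\tilde E_{-\theta}}\Big]\,\big(E_{-\theta}\dot f-G_{-\theta}\dot\mu\big)\qquad\text{on }\Omega_\chi. \tag{4.7}$$

*Step 2: the case $\iota b_3=0$.* The right side of (4.7) vanishes. For a dense set of $x\in W$, the direction $\theta=\theta_i(x)$ is one for which (4.7) holds. Suppose $\Gamma_\theta(x)\ne0$ at such a point. Choose $\chi\ge0$ with $\chi(x)>0$ and small support. Then $y_i\in\Omega_\chi$, and the factor of $\dot a$ in (4.7) is nonzero at $y_i$. By (3.8), this contradicts $y_i\in\operatorname{supp}\dot a$. By continuity we conclude that

$$\Gamma_{\theta_i(x)}(x)=0\qquad\text{for }x\in W,\ i=1,2,3. \tag{4.8}$$

*Step 3: the case $\iota b_3\ne0$.* Here (b) holds. After multiplication by a real test function supported in $\Omega_\chi$, (4.7) defines a relation. So on $W\cap\Omega_\chi$ it remains true with $b$ in place of $\dot{\boldsymbol v}$. Letting $\chi$ concentrate at a point $x$, we obtain

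$$\frac{\Gamma_\theta(x)}{b_3(x)}\cdot\frac{\tilde E_{-\theta}(x)}{\tilde E_\theta(x)}=\frac{\Gamma_{-\theta}(z)}{b_3(z)}\qquad\text{for }x\in W,\ z=x+t\theta\in W,\ t>0. \tag{4.9}$$

By continuity this holds for all $\theta\in S^1$. Thus both sides are constant on each chord of $W$ with direction $\theta$. Replacing $\theta$ by $-\theta$ shows that $\Gamma_\theta/b_3$ is constant on the chord as well.

The logarithmic derivative of $\tilde E_{-\theta}/\tilde E_\theta$ along the chord is $-2\tilde\mu$. Hence $\tilde\mu\,\Gamma_\theta=0$ on $W$ for all $\theta$. If $\tilde\mu$ is nonzero somewhere in $W$, we shrink $W$ and have (4.8) again. Otherwise (b) forces $\varepsilon=1$, and $\dot\mu+\dot a=0$ on $W$. Then $b_2=-b_3$ on $W$, and $\Gamma_\theta/b_2$ is constant on chords with direction $\theta$.

*Step 4: conclusion.* In all cases $b_2$ has no zero on $W$. Under (4.8) this is because $b_1$ has none. With $\beta=b_1/b_2$, the function $\beta E_\theta-G_\theta$ is constant on each chord of $W$ whose direction $\theta$ points to one of the $y_i$. By (4.1),

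$$\theta_i\cdot\nabla\beta=f-\mu\beta,\qquad i=1,2,3,$$

along these chords, and hence in the sense of distributions. Three distinct points of a circle are not collinear, so the smooth fields $\theta_1-\theta_2$ and $\theta_1-\theta_3$ are linearly independent on $W$. It follows that $\nabla\beta=0$ and $f=\beta\mu$. Under (a) we are in the case of Step 2, and (4.6) is (4.8) with $i=1$. □

The main result now follows by looking at a corner of the support of $f$.

**Theorem 12** *Let $\varphi$ be as in (1.3), and let $f\ne0$ and $\mu$ be sparse. Let $a\in X_\sigma$, and let $h\in L_1$ have compact support. Assume that (a) $h\in X_\sigma$, or that (b) $\mu$ has no zero on $\operatorname{supp}f$. Then each of the equations*

$$R(f+h,\mu+a)=R(f,\mu),\qquad R'(f,\mu)(h,a)=0$$

*implies $h=a=0$.*

*Proof.* Suppose $a\ne0$. Choose $J$ so that $f$ and $\mu$ are finite combinations of the $\Phi_{J,k}$. Corollary 7 provides three points $y_i\in\operatorname{supp}\dot a$, and a square $Z\subset\operatorname{supp}\dot f$ with corner $x_*$.

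By Proposition 11, there are discs $W\subset Z$ arbitrarily close to $x_*$ on which $f=\beta_W\mu$. Lemma 1, applied in each variable, extends this identity to all of $Z$. Since $f$ does not vanish identically on $Z$, all the $\beta_W$ equal the same number $\beta\ne0$.

Under (b) this is impossible, because $x_*\in\operatorname{supp}f$ and so $f(x_*)=0\neq\mu(x_*)$. Under (a), let $W$ tend to $x_*$ in (4.6). The ray from $x_*$ in the direction $-\theta_1(x_*)$ leads away from $y_1$, so $f$ vanishes on it. Hence $G_{\theta_1(x_*)}(x_*)=0$ and $\beta=0$, again a contradiction.

Thus $a=0$, and both equations reduce to $R(h,\mu)=0$. By Proposition 6 and Lemma 8, $\mu$ and $h$ lie in $\mathcal F_s$, so they are Hölder continuous. For Hölder continuous, compactly supported $h$ and $\mu$, Novikov's inversion formula [13] shows that $R(h,\mu)=0$ implies $h=0$. □

## 5 Regularization properties

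We return to the functional (1.2). Let $\Lambda_f$ and $\Lambda_\mu$ be sets of indices whose basis functions are supported in one fixed disc. The sequence $\boldsymbol g$ is indexed by their disjoint union and holds the coefficients of the activity and of the attenuation. We abbreviate $T(\boldsymbol g)=R(F^*\boldsymbol g)$.

Let $\boldsymbol g^\dagger$ be finitely supported, with $F^*\boldsymbol g^\dagger=(f^\dagger,\mu^\dagger)$ and $f^\dagger\ne0$. Put $y=T(\boldsymbol g^\dagger)$ and $\Psi^\dagger=\Psi(\boldsymbol g^\dagger)$. We impose the following condition.

**(W)** For some $c>0$, all weights satisfy $\omega_\lambda\ge c$, and $\omega_\lambda\ge c2^{\sigma|\lambda|}$ on $\Lambda_\mu$. In addition, either $\omega_\lambda\ge c2^{\sigma|\lambda|}$ on $\Lambda_f$, or $\mu^\dagger$ has no zero on $\operatorname{supp}f^\dagger$.

For finite index sets, (W) holds for all positive weights, in particular for the plain $\ell_1$ norm used in [15].

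Every $\Psi$-bounded sequence has a subsequence converging componentwise. Along it, the activities converge weakly in $L_2$ and the attenuations uniformly. So the images under $T$ and under $T'(\boldsymbol g^\dagger)$ converge weakly. In particular, $J_\alpha$ has minimizers. Since $R$ is linear in the activity, we also have on $\Psi$-bounded sets

$$\|T(\boldsymbol g+\boldsymbol e)-T(\boldsymbol g)-T'(\boldsymbol g)\boldsymbol e\|\le C\|a_{\boldsymbol e}\|_\infty\Psi(\boldsymbol e)\le C\Psi(\boldsymbol e)^2, \tag{5.1}$$

where $a_{\boldsymbol e}$ is the attenuation component of $F^*\boldsymbol e$.

Linear rates for sparse solutions were obtained under source conditions in [6]. For linear operators, Flemming and Gerth [5] observed that injectivity can replace these conditions. The following lemma combines their idea with Theorem 12.

**Lemma 13** *Assume (W). There are $C,\varrho_0>0$ such that*

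$$\Psi(\boldsymbol g-\boldsymbol g^\dagger)\le C\|T(\boldsymbol g)-y\|+4\big(\Psi(\boldsymbol g)-\Psi^\dagger\big) \tag{5.2}$$

*whenever $\Psi(\boldsymbol g)\le\Psi^\dagger+1$ and $\|T(\boldsymbol g)-y\|\le\varrho_0$.*

*Proof.* Let $A=T'(\boldsymbol g^\dagger)$, and let $\boldsymbol e_S$ denote the restriction of $\boldsymbol e$ to the support of $\boldsymbol g^\dagger$. We claim that for some $C$ and all $\boldsymbol e$,

$$\Psi(\boldsymbol e_S)\le C\|A\boldsymbol e\|+\tfrac14\Psi(\boldsymbol e).$$

Otherwise there are $\boldsymbol e^n$ with $\Psi(\boldsymbol e^n)=1$, $\Psi(\boldsymbol e^n_S)\ge1/4$ and $A\boldsymbol e^n\to0$. A componentwise limit point is then a nonzero element of the kernel of $A$, contrary to Theorem 12.

For $\boldsymbol e=\boldsymbol g-\boldsymbol g^\dagger$, the claim and (5.1) give

$$\Psi(\boldsymbol g)-\Psi^\dagger\ge\Psi(\boldsymbol e)-2\Psi(\boldsymbol e_S)\ge\big(\tfrac12-C\|a_{\boldsymbol e}\|_\infty\big)\Psi(\boldsymbol e)-C\|T(\boldsymbol g)-y\|.$$

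By compactness and the nonlinear part of Theorem 12, $\|a_{\boldsymbol e}\|_\infty$ tends to zero uniformly as $\varrho_0\to0$. So the factor of $\Psi(\boldsymbol e)$ is at least $1/4$ for small $\varrho_0$. □

As in [15], a *critical point* of $J_\alpha$ is a $\boldsymbol g$ with $\Psi(\boldsymbol g)<\infty$ and

$$\langle y^\delta-T(\boldsymbol g),T'(\boldsymbol g)(\boldsymbol g'-\boldsymbol g)\rangle\le\alpha\big(\Psi(\boldsymbol g')-\Psi(\boldsymbol g)\big)\quad\text{whenever }\Psi(\boldsymbol g')<\infty. \tag{5.3}$$

**Theorem 14** *Let $\boldsymbol g^\dagger$ be finitely supported with $f^\dagger\neq0$, and assume (W). There are $C,\alpha_0>0$ with the following property. If $\|y^\delta-y\|\le\delta$ and $0<\delta\le\alpha\le\alpha_0$, then every critical point $\boldsymbol g$ of $J_\alpha$ with*

$$J_\alpha(\boldsymbol g)\le2\alpha\Psi^\dagger+\alpha^{3/2} \tag{5.4}$$

*satisfies*

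$$\Psi(\boldsymbol g-\boldsymbol g^\dagger)\le C\alpha, \tag{5.5}$$

*and it satisfies (5.4) with $\alpha/2$ in place of $\alpha$. Every global minimizer is such a critical point. In particular, for $\alpha=\delta$ the minimizers approximate $f^\dagger$ in $L_2$ and $\mu^\dagger$ uniformly with error $O(\delta)$.*

*Proof.* Let $\alpha_0\le1$. Minimizers satisfy (5.3), and they satisfy (5.4) because $J_\alpha(\boldsymbol g^\dagger)\le\delta^2+2\alpha\Psi^\dagger$.

Now let $\boldsymbol g$ be a critical point with (5.4). Put $\boldsymbol e=\boldsymbol g-\boldsymbol g^\dagger$ and $\varrho=\|T(\boldsymbol g)-y\|$. Then $\Psi(\boldsymbol g)\le\Psi^\dagger+\alpha^{1/2}$ and $\varrho\le C\alpha^{1/2}$. For small $\alpha_0$, Lemma 13 applies and gives $\Psi(\boldsymbol e)\le C\alpha^{1/2}$. By (5.1), $T'(\boldsymbol g)\boldsymbol e$ then differs from $T(\boldsymbol g)-y$ by at most $C\alpha$. Taking $\boldsymbol g'=\boldsymbol g^\dagger$ in (5.3), we find

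$$\alpha\big(\Psi(\boldsymbol g)-\Psi^\dagger\big)\le\langle y^\delta-T(\boldsymbol g),T'(\boldsymbol g)\boldsymbol e\rangle\le-\varrho^2+C\alpha\varrho+C\alpha^2.$$

Inserting this into (5.2) yields

$$\alpha\Psi(\boldsymbol e)+4\varrho^2\le C\alpha\varrho+C\alpha^2.$$

Hence $\varrho\le C\alpha$, and (5.5) follows. Finally, $J_{\alpha/2}(\boldsymbol g)\le\alpha\Psi^\dagger+C\alpha^2$, which is at most $\alpha\Psi^\dagger+(\alpha/2)^{3/2}$ if $\alpha_0$ is small. □

Global minimizers are therefore not required. Suppose we have a solver that, from a given starting value, returns a critical point of $J_\alpha$ without increasing $J_\alpha$. This is the property shown for the projection iteration in [15, Corollary 3 and Lemma 16], under the hypotheses made there. Decreasing $\alpha$ in stages, as in the TIGRA method [14], gives the following scheme:

- Put $\alpha=\alpha_0$ and start from any $\boldsymbol g$ satisfying (5.4). These starting values include a $\Psi$-ball around $\boldsymbol g^\dagger$ whose radius does not depend on $\delta$.
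- Replace $\boldsymbol g$ by the critical point of $J_\alpha$ that the solver returns.
- If $\alpha\ge2\delta$, halve $\alpha$ and repeat the previous step. Otherwise stop.

By Theorem 14, condition (5.4) is preserved from stage to stage. After $O(\log(1/\delta))$ stages, the scheme ends with $\Psi(\boldsymbol g-\boldsymbol g^\dagger)\le2C\delta$.
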